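# Ranked Enumeration for Multivalued DNNFs without Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what determinism contributes when the satisfying assignments of a circuit are enumerated in ranked order. We consider smooth multivalued DNNF circuits $C$ with a constant number $n$ of variables, and subset-monotone ranking functions. Logarithmic delay is known when $C$ is deterministic, whereas the known delay bound for general $C$ is at least linear in $|C|$.

We give a randomized algorithm for general $C$ whose output is always correct. With probability at least $0.99$, its delay after $K$ answers is $O(|C|/(K+1)^{1/38}+\log(K+2))$ for all $K$. Only the logarithmic term remains after a preprocessing of $O(|C|^{38})$, an exponent that does not depend on $n$. Randomness can be avoided if the logarithm is raised to the fourth power. These bounds cannot be reached by determinizing $C$, which can require size $\Omega(|C|^{n/9})$. If we count only comparisons between scores, then determinism makes no difference: linear preprocessing and logarithmic delay are achievable without it. We apply our results to acyclic conjunctive queries with projections and to nondeterministic tree automata.

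## 1 Introduction

A query can have far more answers than a user will read, so it is useful to produce the best ones first. *Ranked enumeration* formalizes this task: after a *preprocessing* phase, answers are output by nonincreasing score, and we bound the *delay* between consecutive outputs. Linear preprocessing and logarithmic delay have been achieved for acyclic joins [14, 21] and for monadic second-order (MSO) queries on words [8].

Amarilli, Bourhis, Capelli and Monet [3] obtained such bounds for MSO on trees through knowledge compilation. They represent the answers by a smooth multivalued DNNF circuit $C$ with a constant number $n$ of variables over a large domain $D$, and allow any *subset-monotone* ranking function. Write $K$ for the number of answers already output. If $C$ is *deterministic* (a d-DNNF), so that no answer is derived twice, they achieve preprocessing $O(|C|)$ and delay logarithmic in $K$. Without determinism, their delay has an additional term $|D|\cdot|C|$. It is natural to ask how much of this gap is real.

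The same gap appears for conjunctive queries, where projection destroys determinism. For acyclic queries with projections on a database of size $m$, Deep, Hu and Koutris [13] achieve delay $O(m\log m)$. For star queries with $n$ free variables they give a tradeoff, which reaches logarithmic delay at preprocessing $O(m^n)$.

More is known when the order of answers does not matter. Following work of Hu [18], Bringmann, Fischer and Wang [11] used fast matrix multiplication to enumerate the answers to these queries with preprocessing $\widetilde O(m^{17.42})$ and polylogarithmic delay. Their algorithm gives no control over the order.

**Contributions.** Our main result is that logarithmic delay does not require determinism. Throughout, scores are assumed to be computable and comparable in constant time.

**Result 1.** *Fix $n$. Given a smooth multivalued DNNF $C$ with $n$ variables and a subset-monotone ranking function, ranked enumeration is possible*

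- *with no preprocessing and delay $O(|C|/(K+1)^{1/38}+\log(K+2))$, or*
- *with preprocessing $O(|C|^{38})$ and delay $O(\log(K+2))$.*

*The algorithms are randomized and always correct, and the bounds hold for the entire run with probability at least $0.99$. They hold without randomness if $\log$ is replaced by $\log^4$.*

The first bound improves on the DNNF algorithm of [3]. The second matches the delay of their d-DNNF algorithm. Applied to acyclic conjunctive queries, it gives, to our knowledge, the first ranked enumeration algorithm with logarithmic delay whose preprocessing exponent is independent of the query. Our exponent is larger than the one obtained in [11] for unranked enumeration, and we have not optimized it.

Like [11, 18], we cut answers into two parts and remove duplicates by matrix multiplication. The new difficulty is that we can only afford to work on about $K$ answers, without knowing where the best $K$ lie. We locate them in $O(|C|)$ rectangles with short sides, using the ranks of partial assignments. We then list these rectangles one band of scores at a time.

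Two features of Result 1 seem hard to avoid. Combining linear preprocessing with logarithmic delay would multiply Boolean matrices in near-quadratic time [5]. Under the Combinatorial $k$-Clique Hypothesis, no combinatorial algorithm achieves the second bound for all $n$ [11, Theorem 3].

Both obstacles already arise without ranking. Our second result shows that nondeterminism does not increase the amount of information needed about the ranking function.

**Result 2.** *In the same setting, ranked enumeration is possible with $O(|C|)$ score comparisons during preprocessing and $O(\log(K+2))$ per answer, if other computation is not counted. For $n\ge2$, comparison-based algorithms need logarithmically many comparisons per answer, even on d-DNNFs and after $O(|C|^n)$ comparisons of preprocessing.*

This rests on a structural fact. Apart from $O(|C|)$ exceptions, the next answer can always be obtained by splicing together two earlier answers.

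Last, we show that Result 1 cannot be obtained by determinizing the circuit and applying [3].

**Result 3.** *For every fixed $n\ge3$, there are arbitrarily large smooth multivalued DNNFs $C$ with $n$ variables whose equivalent smooth multivalued d-DNNFs all have size $\Omega(|C|^{n/9})$.*

**Paper structure.** Section 2 contains the definitions. We prove Result 2 in Section 3, Result 1 in Section 4, and Result 3 in Section 5. Section 6 gives the applications and Section 7 concludes. Two algebraic subroutines are proved in the appendices.

## 2 Preliminaries

Our setting is that of [3]. We write $[k]=\{1,\dots,k\}$.

**Assignments.** Let $D$ be a finite domain and $X$ a set of $n$ variables. The number $n$ is a constant, on which hidden factors may depend. A *partial assignment* is an element of $D^Y$ for some $Y\subseteq X$. We write $[\,]$ for the empty assignment, $\tau|_Y$ for restriction, and $\alpha\times\beta$ for the union of assignments on disjoint variables.

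A *rectangle* is a set $A\times B=\{\alpha\times\beta\mid\alpha\in A,\beta\in B\}$ with $A\subseteq D^Y$ and $B\subseteq D^{X\setminus Y}$. We call $A$ and $B$ its *sides* and $Y$ its *type*.

**Multivalued circuits.** A *smooth multivalued DNNF* $C$ is a DAG with an output gate $r$. Each gate $g$ has a set of variables $\mathsf{var}(g)$ and captures a set $\mathsf{rel}(g)\subseteq D^{\mathsf{var}(g)}$:

- A *leaf* $\langle x:v\rangle$ captures the single assignment mapping $x$ to $v$.
- A *$\cup$-gate* has children on the same variables, and captures the union of their sets.
- A *$\times$-gate* has children on pairwise disjoint variables, and captures the product of their sets.

Every non-leaf gate has a child, and $\mathsf{var}(r)=X$. The *answers* are the elements of $\mathsf{rel}(C)=\mathsf{rel}(r)$. The circuit is a *d-DNNF* if the children of each $\cup$-gate capture disjoint sets. Its size $|C|$ is its number of wires, which we assume to be at least 2.

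After a linear-time rewriting that preserves determinism, every gate has a path to $r$ and every $\times$-gate has two children.

**Contexts.** We define the *contexts* of gates and wires from the top down, starting with $\mathsf{ctx}(r)=\{[\,]\}$. Let $e$ be a wire from $g$ to a parent $p$. If $p$ is a $\cup$-gate, then $\mathsf{ctx}(e)=\mathsf{ctx}(p)$. If $p$ is a $\times$-gate with other child $h$, then $\mathsf{ctx}(e)=\mathsf{ctx}(p)\times\mathsf{rel}(h)$. For $g\neq r$, the set $\mathsf{ctx}(g)$ is the union of $\mathsf{ctx}(e)$ over the wires $e$ from $g$ to its parents.

By induction, $\mathsf{rel}(g)\times\mathsf{ctx}(g)$ is a nonempty rectangle contained in $\mathsf{rel}(C)$.

**Ranking functions.** A *ranking function* $w$ gives a real *score* to each partial assignment. It is *subset-monotone* if $w(\tau_1)\le w(\tau_2)$ implies $w(\tau_1\times\sigma)\le w(\tau_2\times\sigma)$ whenever $\sigma$ shares no variable with $\tau_1$ or $\tau_2$. Let $\alpha,\alpha'\in D^Y$ and $\beta,\beta'\in D^Z$ with $Y\cap Z=\emptyset$. Applying the definition twice gives

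$$w(\alpha)\ge w(\alpha')\ \text{ and }\ w(\beta)\ge w(\beta')\quad\Longrightarrow\quad w(\alpha\times\beta)\ge w(\alpha'\times\beta').\tag{M}$$

**Enumeration and problem statement.** The problem $\mathsf{RankEnum}$ asks, given $C$ and a subset-monotone $w$, to output each answer once, by nonincreasing score. Ties may be broken arbitrarily.

We use a RAM with words of $\Theta(\log|C|)$ bits, so an assignment occupies $O(1)$ words. Randomized algorithms can draw a random word in constant time. All our algorithms are *comparison-based*: they access $w$ only by comparing two scores, which takes constant time.

**Top lists and cores.** A *top-$K$ list* of $R\subseteq D^Y$ consists of $\min(K,|R|)$ distinct elements of $R$ in nonincreasing order of score, such that no omitted element has a higher score than a listed one.

A subset $V\subseteq R$ is a *$K$-core* of $R$ if, for each $\tau\in R\setminus V$, at least $K$ elements of $V$ have score at least $w(\tau)$. Three facts are immediate:

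- A top-$K$ list is a $K$-core.
- A union of $K$-cores of several sets is a $K$-core of their union.
- A top-$K$ list of a $K$-core of $R$ is a top-$K$ list of $R$.

**Claim 2.1.** *If $i_1\cdots i_t>K$, then $[i_1]\times\dots\times[i_t]$ contains $K$ tuples whose coordinates have product at most $K$.*

*Proof.* Take the $K$ lexicographically first tuples. They form a downward closed set for the coordinatewise order. The product of the coordinates of a tuple counts the tuples at or below it, so it is at most $K$. ∎

We will use a standard dynamic program (compare [7]).

**Lemma 2.2.** *Given $H\ge1$, we can compute top-$H$ lists $\mathsf{In}(g)$ of $\mathsf{rel}(g)$ and $\mathsf{Out}(g)$ of $\mathsf{ctx}(g)$, for all gates $g$, in time $O(|C|\,H\log^2(H+1))$.*

*Proof.* We follow the definition of $\mathsf{rel}$ upwards and then that of $\mathsf{ctx}$ downwards. This involves $O(|C|)$ binary unions and products. For a union, we sort the two lists together, remove duplicates and truncate.

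For a product $A\times B$ with top-$H$ lists $(\alpha_i)$ and $(\beta_j)$, we sort and truncate the set $\{\alpha_i\times\beta_j\mid ij\le H\}$, which has size $O(H\log(H+1))$. To see that this set is an $H$-core, let $\alpha\times\beta$ lie outside it. If $\alpha$ is not listed, then the $H$ elements $\alpha_i\times\beta_1$ are at least as good by (M). The case where $\beta$ is not listed is symmetric. If both are listed, use Claim 2.1 and (M). ∎

## 3 Ranked Enumeration with Few Comparisons

We begin with the upper bound of Result 2.

**Theorem 3.1.** *For constant $n$, $\mathsf{RankEnum}$ on smooth multivalued DNNFs can be solved without randomness using $O(|C|)$ comparisons during preprocessing and $O(\log(K+2))$ comparisons between the $K$-th answer and the next.*

Lemma 2.2 with $H=1$ gives best elements $\mathsf{in}(g)\in\mathsf{rel}(g)$ and $\mathsf{out}(g)\in\mathsf{ctx}(g)$. For a wire $e$ from $g$ to $p$, set $\mathsf{out}(e)=\mathsf{out}(p)$ if $p$ is a $\cup$-gate, and $\mathsf{out}(e)=\mathsf{out}(p)\times\mathsf{in}(h)$ if $p$ is a $\times$-gate with other child $h$. In both cases $\mathsf{out}(e)\in\mathsf{ctx}(g)$.

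The *seeds* are the $O(|C|)$ answers of the form $\mathsf{in}(g)\times\mathsf{out}(g)$, or $\mathsf{in}(g)\times\mathsf{out}(e)$ with $e$ a wire from $g$ to a parent. A *crossover* of $\tau,\tau'\in D^X$ is an assignment $\tau|_Y\times\tau'|_{X\setminus Y}$ with $Y\subseteq X$.

**Lemma 3.2.** *Let $U\subsetneq\mathsf{rel}(C)$. Some best element of $\mathsf{rel}(C)\setminus U$ is a seed or a crossover of two elements of $U$.*

*Proof.* Let $\theta$ be the best score in $\mathsf{rel}(C)\setminus U$, and call an answer *high* if its score is at least $\theta$. Suppose that the lemma fails. Then $U$ contains every high seed, and every high answer that is a crossover of two elements of $U$. We prove the following by bottom-up induction on $g$:

$$(\ast)\qquad\text{for all }\alpha\in\mathsf{rel}(g),\text{ if }\alpha\times\mathsf{out}(g)\text{ is high, then it is in }U.$$

At $g=r$, this says that all high answers are in $U$, contradicting the choice of $\theta$.

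We first note that $(\ast)$ for $g$ implies the same statement with $\mathsf{out}(e)$ in place of $\mathsf{out}(g)$, for any wire $e$ from $g$ to a parent. Indeed, if $\alpha\times\mathsf{out}(e)$ is high, then so are $\alpha\times\mathsf{out}(g)$ and $\mathsf{in}(g)\times\mathsf{out}(e)$, by (M). The first is in $U$ by $(\ast)$, and the second is in $U$ because it is a seed. Hence their crossover $\alpha\times\mathsf{out}(e)$ is in $U$.

For a leaf, $(\ast)$ holds because the only answer concerned is a seed. For a $\cup$-gate, it follows from the previous paragraph, applied to a child that captures $\alpha$.

Finally, let $g$ be a $\times$-gate with children $g_1,g_2$, and let $\tau=\alpha_1\times\alpha_2\times\mathsf{out}(g)$ be high, with $\alpha_i\in\mathsf{rel}(g_i)$. By (M), the answers

$$\alpha_1\times\mathsf{in}(g_2)\times\mathsf{out}(g)\qquad\text{and}\qquad\mathsf{in}(g_1)\times\alpha_2\times\mathsf{out}(g)$$

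are high. They are in $U$ by the statement for the two wires into $g$. As $\tau$ is their crossover, it is in $U$. ∎

*Proof of Theorem 3.1.* During preprocessing, we arrange the distinct seeds in a binary heap, using $O(|C|)$ comparisons. We visit this heap in sorted order, keeping the unvisited children of visited nodes in a second heap. Advancing to the $j$-th seed thus takes $O(\log(j+1))$ comparisons.

Let $U$ be the set of answers output so far. For each $Y\subseteq X$, we keep the set $P_Y=\{\tau|_Y\mid\tau\in U\}$ sorted by score. We also keep sorted lists of answers, called *streams*, with a priority queue on their heads.

At each step, we output the better of the current seed and the best stream head, preferring the seed in case of a tie. If neither exists, we stop. After outputting $\tau$ and adding it to $U$, we do the following.

1. If $\tau$ is the current seed, advance to the next seed. Delete $\tau$ from all streams.
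2. For each $Y$ with $\tau|_Y\notin P_Y$, insert $\tau|_Y$ into $P_Y$ by binary search.
3. For each $Y$ where an insertion took place, create a stream. It consists of the assignments $\tau|_Y\times\beta$ that lie in $\mathsf{rel}(C)\setminus U$, for $\beta$ ranging over $P_{X\setminus Y}$ in order.

New streams are sorted by (M). Building them requires evaluating $C$, but no score comparisons.

By the tie rule, a seed is only ever output as the current seed. So the current seed is a best seed outside $U$. Next, consider a crossover $\alpha\times\beta\in\mathsf{rel}(C)\setminus U$ with $\alpha\in P_Y$ and $\beta\in P_{X\setminus Y}$. It entered a stream at the first step when both parts were present, and it is still there. By Lemma 3.2, each step therefore outputs a best remaining answer, and we stop only when none remains.

There are at most $2^nK$ streams. At most one stream is created for each pair $(Y,\tau|_Y)$, so each answer lies in at most $2^n$ streams. A step thus changes $O(1)$ heads, and makes $O(\log(K+2))$ comparisons in total. ∎

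We now prove the lower bound of Result 2. For $n=2$, it is in the spirit of the classical bound for sorting a matrix with sorted rows and columns [17].

**Proposition 3.3.** *Fix $n\ge2$ and let $D=[q]$. There is a distribution on subset-monotone ranking functions under which every always-correct comparison-based algorithm makes $\Omega(q^n\log q)$ comparisons to enumerate $D^X$, with probability $1-o(1)$.*

*Proof.* Write a partial assignment $\tau$ as $(t_1,\dots,t_n)$, with $0$ for undefined variables, and let

$$v(\tau)=(t_1-t_n,\dots,t_{n-1}-t_n).$$

Order partial assignments lexicographically by $v$, break ties in any way, and let $w$ realize this total order.

The map $v$ is additive under $\times$. For $Y\ne X$, it is injective on the partial assignments defined within $Y$, because one of the $t_i$ is known to be $0$. So two distinct assignments that avoid the variables of a nonempty $\sigma$ are ordered by $v$ alone, and multiplying them by $\sigma$ preserves their order. Hence $w$ is subset-monotone for every way of breaking ties.

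Let $h=\lfloor q/2\rfloor$. The $h^{n-1}$ tuples of $[h]^{n-1}\times\{1\}$ have distinct values of $v$. Each shares its value with at least $h$ tuples of $D^X$, obtained by adding multiples of $(1,\dots,1)$. There are thus at least $(h!)^{h^{n-1}}=2^{\Omega(q^n\log q)}$ possible output orders. Choose one uniformly. For each setting of its random bits, an algorithm can produce at most $3^c$ different orders within $c$ comparisons, which proves the claim. ∎

The set $D^X$ has a d-DNNF of size $O(q)$. After $O(q^n)$ comparisons of preprocessing, some delay must therefore be $\Omega(\log q)$, which is $\Omega(\log(K+2))$.

## 4 Ranked Enumeration with Logarithmic Delay

The algorithm of Section 3 can spend time $\Theta(K|C|)$ building a stream. We now count all computation and prove Result 1.

**Theorem 4.1.** *For constant $n$, $\mathsf{RankEnum}$ on smooth multivalued DNNFs has always-correct randomized algorithms with the following bounds for the entire run:*

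1. *no preprocessing and delay $O(|C|/(K+1)^{1/38}+\log(K+2))$, with probability at least $0.99$;*
2. *preprocessing $O(|C|^{38})$ and delay $O(\log(K+2))$, with probability at least $\max(0.99,\,1-O(1/|C|))$.*

*Both bounds can be achieved without randomness if $\log(K+2)$ is replaced by $\log^4(K+2)$.*

Most of the work is to compute a top list for a given value of $K$.

**Proposition 4.2.** *Given $2\le K\le|C|^{O(1)}$, an always-correct randomized algorithm computes a top-$K$ list of $\mathsf{rel}(C)$. With probability $1-O(K^{-1/2})$, it runs in time*

$$T(K)=O\big((K+|C|\,K^{36/37})\log K\big).$$

Section 4.1 replaces the circuit by rectangles. Section 4.2 shows how to list a union of few rectangles, and Section 4.3 how to find its best elements. Section 4.4 derives the enumeration algorithm. Randomness is used only in Section 4.2, and is removed in Appendix B.

### 4.1 From Circuits to Rectangles

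**Lemma 4.3.** *In time $O(|C|\,K^{2/3}\log K)$, we can compute $O(|C|)$ rectangles whose union is a $K$-core of $\mathsf{rel}(C)$ and whose sides are explicit lists of size $O(K^{2/3}\log K)$.*

*Proof.* Apply Lemma 2.2 with $H=\lceil\sqrt K\rceil$. We take three kinds of rectangles.

(a) For each gate $g$, take $\mathsf{In}(g)\times\mathsf{Out}(g)$.

(b) For each child $g$ of a $\cup$-gate $p$, take $\mathsf{In}(g)\times\mathsf{Out}(p)$.

(c) For each $\times$-gate $p$ with children $g_1,g_2$, let $L_1=\mathsf{In}(g_1)$, $L_2=\mathsf{In}(g_2)$ and $L_3=\mathsf{Out}(p)$. For each $a\in[3]$, with $b,c$ the other two indices, take
$$L_a\times\{L_b[j]\times L_c[k]\mid jk\le K^{2/3}\}.$$

The size and time bounds are clear, and the union $V$ of these rectangles consists of answers. If $ijk\le K$, then the two smallest of $i,j,k$ have product at most $K^{2/3}$. So the rectangles (c) contain every $L_1[i]\times L_2[j]\times L_3[k]$ with $ijk\le K$.

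Let $\tau\in\mathsf{rel}(C)\setminus V$. For a gate $g$, write $\tau=\tau_g\times\bar\tau_g$, where $\tau_g=\tau|_{\mathsf{var}(g)}$. Call $g$ *good* if $\tau_g\in\mathsf{rel}(g)$ and $\bar\tau_g\in\mathsf{Out}(g)$. The output gate is good, so there is a good gate $p$ with no good child. By (a) we have $\tau_p\notin\mathsf{In}(p)$, so $p$ is not a leaf.

Suppose first that some child $g$ of $p$ has $\tau_g\in\mathsf{rel}(g)\setminus\mathsf{In}(g)$. Since $p$ is good, we have $\bar\tau_g\in\mathsf{ctx}(g)$. Since $g$ is not good, we have $\bar\tau_g\notin\mathsf{Out}(g)$. Both lists of $g$ therefore have length $H$. By (M), the $H^2\ge K$ elements of $\mathsf{In}(g)\times\mathsf{Out}(g)\subseteq V$ have score at least $w(\tau)$.

Otherwise, every child $g$ with $\tau_g\in\mathsf{rel}(g)$ has $\tau_g\in\mathsf{In}(g)$. If $p$ were a $\cup$-gate, then $\tau$ would lie in a rectangle (b). So $p$ is a $\times$-gate and $\tau=L_1[i]\times L_2[j]\times L_3[k]$, where $ijk>K$ because $\tau\notin V$. Claim 2.1 and (M) now give $K$ elements of $V$ with score at least $w(\tau)$. ∎

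### 4.2 Listing a Union of Rectangles

This subsection does not involve scores. We need the following form of Coppersmith's rectangular matrix multiplication [12]. Appendix A proves it by counting operations in the construction of Alman and Vassilevska Williams [2].

**Lemma 4.4.** *Let $d=4^k$ with $k\ge1$, and let $P,P'\ge d^{10}$. A $P\times d$ matrix and a $d\times P'$ matrix, with integer entries of $O(1)$ words, can be multiplied in time $O(PP'\log d)$.*

Sparse products can be computed by compressing them first [1, 19]. We can afford only a constant-factor loss per output, so we use the invertible Bloom lookup tables of [16], with the error-free test for nonnegative vectors used in [10].

**Lemma 4.5.** *Let $d=4^k$ with $k\geq 1$, and let $N=d^{10}$. Consider at most $d$ products $A_i\times B_i$ of nonempty sets of integers. Let $I=\sum_i(|A_i|+|B_i|)$, and let $t$ be the size of their union. The union can be listed without duplicates in time*

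$$O\big((t+NI+\xi)\log(dI)\big),$$

*where $\xi\ge0$ is a random variable with $\mathbb E[\xi]=O(I/N)$.*

*Proof.* By sorting, rename the elements so that $A_i,B_i\subseteq[I]$. For each *row* $a\in\bigcup_iA_i$, let

$$y_a=\sum_{i:\,a\in A_i}\mathbf 1_{B_i}\in\mathbb N^I.$$

We must find the support of each $y_a$. The sizes $s_a$ of these supports sum to $t$.

*Sketches.* Let $\Delta$ be a power of two. Draw four independent uniformly random functions $h_1,\dots,h_4\colon[I]\to[16\Delta]$. The *sketch* of $y\in\mathbb N^I$ stores, for each *bucket* $(j,u)\in[4]\times[16\Delta]$, the three numbers

$$S_\ell=\sum_{b:\,h_j(b)=u}y[b]\,b^\ell\qquad(\ell=0,1,2).$$

The sketch is linear in $y$. Summing over the pairs within a bucket, we have

$$S_0S_2-S_1^2=\sum_{b<b'}y[b]\,y[b']\,(b-b')^2.$$

So a bucket holds exactly one element $b$ of the support if and only if $S_0>0$ and $S_0S_2=S_1^2$. In that case $b=S_1/S_0$ and $y[b]=S_0$.

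To decode, we repeatedly take such a bucket and subtract its element from the four buckets containing it. Each subtraction empties a bucket, so decoding with a worklist takes time $O(\Delta)$. We have recovered $y$ exactly when all buckets end up empty.

Suppose that $y$ has at most $\Delta$ nonzero entries and that decoding fails. Then $s\ge2$ elements remain, and none is alone in any bucket. For each $h_j$, when these elements are placed one by one, at least $s/2$ of them land in a bucket already occupied by one of them. For a fixed set and a fixed $j$, this has probability at most $2^s(s/(16\Delta))^{s/2}=(s/(4\Delta))^{s/2}$. The failure probability is therefore at most

$$\sum_{s=2}^{\Delta}\Big(\frac{e\Delta}{s}\Big)^s\Big(\frac{s}{4\Delta}\Big)^{2s}\le\sum_{s\ge2}\Big(\frac s\Delta\Big)^2\Big(\frac e{16}\Big)^s=O(\Delta^{-2}).$$

*Algorithm.* We run rounds with $\Delta=N,2N,4N,\dots$, as long as $\Delta\le I$ and the number $P$ of unsolved rows is at least $N$.

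In a round, we draw fresh functions and sketch all vectors $\mathbf 1_{B_i}$, in time $O(I+d\Delta)$. We multiply the $P\times d$ incidence matrix of the unsolved rows by the $d\times192\Delta$ matrix of these sketches, using Lemma 4.4. This gives the sketches of the unsolved $y_a$, which we try to decode. The round costs $O(I+P\Delta\log d)$.

When the rounds stop, we compute each remaining $y_a$ directly, in time $O(I)$.

*Cost.* Sorting and the $O(I)$ terms of the rounds cost $O(I\log I)$ in total. If we stop because $P<N$, the direct computation costs $O(NI)$. If we stop because $\Delta>I$, we regard it as a last round, costing $O(\Delta)$ per row.

In each round, charge $\Delta$ to every unsolved row. The remaining cost is $O(\log d)$ times the total charge. Up to and including the first round with $\Delta\ge s_a$, row $a$ is charged $O(N+s_a)$. These charges sum to $O(NI+t)$.

Let $\xi$ be the sum of all later charges. A later charge of $2\Delta$ requires a failure in a round with parameter $\Delta\ge s_a$. Summing over the at most $I$ rows and over $\Delta=N,2N,\dots$ gives

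$$\mathbb E[\xi]\le I\sum_\Delta2\Delta\cdot O(\Delta^{-2})=O(I/N).\qquad∎$$

### 4.3 The Best Elements of a Union of Rectangles

Assume that $K\ge4^{37}$. Let $d$ be the largest power of 4 with $d^{37}\le K$, and let $N=d^{10}$.

We use the selection algorithm of Frederickson and Johnson [15]. Given $I$ sorted arrays with constant-time access, it finds the element of rank $j$ in their multiset union in time $O(I\log(j+1))$.

**Lemma 4.6.** *Consider at most $d$ rectangles of the same type, with sides of size $O(K^{2/3}\log K)$. A top-$K$ list of their union $W$ can be computed in time $O((K+\xi)\log K)$, where $\xi\ge0$ and $\mathbb E[\xi]=O(\sqrt K)$.*

*Proof.* Let the rectangles be $A_i\times B_i$, and let $I=O(dK^{2/3}\log K)$ be the total size of their sides. Sort $\bigcup_iA_i$ as $\alpha_1,\alpha_2,\dots$ and $\bigcup_iB_i$ as $\beta_1,\beta_2,\dots$, by nonincreasing score. Replace each side by its sorted list of indices.

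Order all *cells* $(a,b)$ by decreasing $w(\alpha_a\times\beta_b)$, breaking ties lexicographically. By (M), the cells of a row $a$ appear in order of increasing $b$.

*Choosing bands.* The sets $\{a\}\times B_i$ with $a\in A_i$ form at most $I$ sorted arrays, which we access without storing them. Their multiset union $M$ contains each cell of $W$ between $1$ and $d$ times.

Let $\theta_j$ be the cell of rank $\min(jK,|M|)$ in $M$, computed by [15]. *Band $j$* consists of the cells after $\theta_{j-1}$, up to and including $\theta_j$. Band 1 starts at the first cell.

Each band contains at most $K$ cells of $W$. The first $d$ bands together contain at least $K$ cells of $W$, or all of $W$. We list the cells of $W$ band by band until we have at least $K$ of them or $M$ is exhausted. This yields an initial segment of $W$ with fewer than $2K$ cells, which we sort and truncate.

*Listing a band.* A band meets each row in an interval of column indices, which we find by binary search. Split this interval into $O(\log I)$ disjoint dyadic intervals. For each dyadic interval $J$, let $R_J$ be the set of rows that use $J$. Apply Lemma 4.5 to the nonempty products

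$$(A_i\cap R_J)\times(B_i\cap J).$$

As $J$ varies, the resulting unions partition the cells of $W$ in the band. Each row uses $O(\log I)$ intervals, and each column lies in $O(\log I)$ intervals. So these instances have total side size $O(I\log I)$, and can be built within that time.

*Cost.* Over at most $d$ bands, the total time is $O((K+dNI\log I+\xi)\log K)$, with $\mathbb E[\xi]=O((dI\log I)/N)$. Our choice of $d$ gives

$$dNI\log I=O(d^{12}K^{2/3}\log^2K)=O(K^{110/111}\log^2K)=O(K).$$

It also follows that $\mathbb E[\xi]=O(K/N^2)=O(K^{17/37})=O(\sqrt K)$. ∎

*Proof of Proposition 4.2.* Fix a constant $K_0\ge4^{37}$. For $K<K_0$, apply Lemma 2.2 with $H=K$, which takes time $O(|C|)$ and uses no randomness.

Otherwise, apply Lemma 4.3. There are at most $2^n$ types, so we can divide the rectangles into $G=O(1+|C|/d)$ groups, each consisting of at most $d$ rectangles of one type. Apply Lemma 4.6 to each group. Merge the resulting lists one at a time, removing duplicates and truncating to length $K$ after each merge. The result is a top-$K$ list of a $K$-core of $\mathsf{rel}(C)$, hence of $\mathsf{rel}(C)$.

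Apart from Lemma 4.3, this takes time $O((GK+\Xi)\log K)$, where $\Xi$ is the sum of the variables $\xi$. By Markov's inequality, $\Xi\le GK$ except with probability $O(K^{-1/2})$. As $d=\Theta(K^{1/37})$, the bound follows. ∎

### 4.4 Enumeration Phase

*Proof of Theorem 4.1.* We work in phases $K=2,4,8,\dots$. At the start of phase $K$, we hold a top-$K$ list $L$ whose first $K/2$ elements have been output. The first phase is set up in time $O(|C|)$.

If $|L|<K$, then $L$ contains all answers, and we output the rest of it. Otherwise, we compute a top-$2K$ list $L'$. Because of ties, $L'$ need not extend $L$. We therefore remove the elements of $L$ from $L'$, by sorting, and append to $L$ the best $K$ remaining elements, or all of them if there are fewer.

If $|L'|=2K$, then at least $K$ elements remain, and otherwise $L'$ contains all answers. In both cases, the appended elements form a top-$K$ list of the answers outside $L$. The extended list is thus a top-$2K$ list.

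During this computation, we output the $K/2$ pending elements, one every $\Theta(T(2K)/K)$ steps. If the computation overruns its bound, we wait for it, so the output is always correct. If it does not, the delay is

$$O\big((1+|C|/K^{1/37})\log K\big)=O\big(|C|/K^{1/38}+\log K\big).$$

Throughout the phase, the number of answers output is $\Theta(K)$. The probabilities of overrunning sum to $O(K_0^{-1/2})$, which is at most $0.01$ for large enough $K_0$. This proves the first bound.

For the second bound, let $K_1$ be the least power of two that is at least $|C|^{37}$. The preprocessing computes a top-$K_1$ list in time $O(|C|^{37}\log|C|)$. We output its first $K_1/2$ elements with constant delay, stopping if it runs out, and continue from phase $K_1$. From then on $|C|/K^{1/37}\le1$, so the delay is $O(\log K)$. The total probability of overrunning is at most $0.01$, and is also $O(K_1^{-1/2})=O(1/|C|)$.

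The versions without randomness are proved in Appendix B. ∎

## 5 The Cost of Determinization

Boolean DNNFs can be exponentially smaller than d-DNNFs as the number of variables grows [9]. Result 3 instead fixes the number of variables and lets the domain grow. We combine the rectangle partitions of [9] with a discrepancy bound.

We use Lindsey's lemma: for $A,B\subseteq\mathbb F_2^{\,t}$ and independent uniform $a,b\in\mathbb F_2^{\,t}$,

$$\big|\mathbb E[\mathbf 1_A(a)\mathbf 1_B(b)(-1)^{\langle a,b\rangle}]\big|\le2^{-t/2}.$$

**Theorem 5.1.** *Fix $n\ge3$. For every $\ell\ge2$, there is a smooth multivalued DNNF $C$ with $n$ variables, domain size $|D|=2^{(n-1)\ell}$ and size $O(|D|)$, such that every equivalent smooth multivalued d-DNNF has size $\Omega(|D|^{n/9})$.*

*Proof.* View the value of $x_i$ as $n-1$ blocks $x_{ij}\in\mathbb F_2^{\,\ell}$, one for each $j\ne i$. Let $R$ be the set of assignments such that $\langle x_{ij},x_{ji}\rangle=1$ for some $i<j$.

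With $O(|D|)$ wires, we build $\cup$-gates for all the one-variable conditions "$x_{ij}=a$" and "$x_i$ is arbitrary". Then $R$ is a union of $O(2^{2\ell})=O(|D|)$ products of these gates, which gives $C$.

Let $\mu=\binom n2$ and $\chi=\prod_{i<j}(-1)^{\langle x_{ij},x_{ji}\rangle}$. Under the uniform distribution the $\mu$ factors are independent, so $\mathbb E[\chi]=2^{-\ell\mu}$. The complement of $R$ has probability at least $2^{-\mu}$, and $\chi=1$ on it. Hence

$$|\mathbb E[\mathbf 1_R\,\chi]|\ge2^{-\mu}-2^{-\ell\mu}\ge2^{-\mu-1}.$$

Now consider a d-DNNF for $R$. Each answer has a unique derivation, which selects one child at each $\cup$-gate reached and both children at each $\times$-gate reached. Walk down this derivation, always entering the child of a $\times$-gate with more variables, with a fixed rule for ties. Stop at the first gate $g$ with at most $2n/3$ variables. Then $Y=\mathsf{var}(g)$ has more than $n/3$ variables.

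Replacing the derivation below $g$ by any other derivation at $g$ does not change this walk. So the answers that stop at $g$ form a rectangle $R_g$ of type $Y$, and these rectangles partition $R$.

Fix all blocks $x_{ij}$ for which $x_i$ and $x_j$ are both in $Y$ or both outside $Y$. Up to sign, $\chi$ becomes the inner product character on vectors of length $\ell|Y|(n-|Y|)\ge2\ell n^2/9$. Applying Lindsey's lemma and averaging over the fixed blocks gives

$$|\mathbb E[\mathbf 1_{R_g}\chi]|\le2^{-\ell n^2/9}.$$

The circuit therefore has at least $2^{-\mu-1}2^{\ell n^2/9}=\Omega(|D|^{n/9})$ gates. ∎

## 6 Application to Conjunctive Queries and Tree Automata

**Conjunctive queries.** A conjunctive query is *acyclic* if it has a *join tree*, that is, a tree on its atoms in which the atoms containing any given variable form a connected subtree. We put no restriction on which variables are projected away.

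**Theorem 6.1.** *Fix an acyclic conjunctive query with a nonempty set $X$ of free variables. Given a database of size $m$ and a subset-monotone ranking function on $X$, its answers can be enumerated in ranked order with the guarantees of Theorem 4.1, with $m$ in place of $|C|$.*

*Proof.* We use the standard construction of a circuit from a join tree. Remove in linear time all tuples that do not take part in the full join [22], and stop if none remains. Root the join tree and assign each free variable to one atom that contains it. Delete the subtrees with no assigned variable. After the removal step, these impose no further constraint.

For each remaining non-root atom, group its tuples by the values they share with the parent atom. Create a $\cup$-gate for each group, and a $\times$-gate for each tuple of each remaining atom.

The children of a group's gate are the gates of its tuples. The children of the gate of a tuple $t$ are the leaves $\langle x:t(x)\rangle$ for the variables $x$ assigned to its atom, and the gate of the matching group in each remaining child atom. The output gate is the union of the gates of the root's tuples.

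This is a smooth multivalued DNNF of size $O(m)$, built in linear time, and it captures the answers. We apply Theorem 4.1, whose proof works with any upper bound in place of $|C|$. ∎

**Tree automata.** Suppose that an MSO query with a fixed number of free first-order variables is given as part of the input, by a nondeterministic tree automaton $A$. Assume that $A$ accepts only trees in which each variable marks exactly one node. On a tree $T$ with at least one answer, the provenance construction gives a smooth multivalued DNNF for the answers in time $O(|A|\,|T|)$; see [4] and [3, Section 5].

For subset-monotone ranking functions, Theorem 4.1 then gives randomized ranked enumeration with preprocessing $O((|A|\,|T|)^{38})$ and delay $O(\log(K+2))$. This delay does not depend on the automaton.

## 7 Conclusion

We have compared smooth multivalued DNNFs and d-DNNFs with a constant number of variables, under subset-monotone ranking functions. The two classes need the same number of comparisons, up to constant factors. With randomization and polynomial preprocessing, they also admit the same delay. This holds even though translating from the first class to the second requires a polynomial whose degree grows linearly with $n$.

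The algorithm of Section 4 is not practical, and the best preprocessing exponent remains open. By Theorem 3.1, a superlinear lower bound cannot come from counting comparisons. We also do not know whether delay $O(\log(K+2))$ is possible without randomness, with a preprocessing exponent independent of $n$. Finally, both algorithms pay a factor $2^n$ for the possible sets of variables, and it would be interesting to know whether this can be avoided.

## A Proof of Lemma 4.4

The construction is that of [2], which builds on [12, 20]: take a tensor power of Schönhage's identity and skip the unneeded operations. We claim no novelty for it. We give the details because we need a single logarithmic factor, counting all operations.

**The identity.** There are seven *left* variables, $x_1,x_2,x_3$ and $u_{ij}$ for $i,j\in[2]$. There are seven *right* variables, $y_1,y_2,y_3$ and $v_{ij}$ for $i,j\in[2]$. Extend $u$ to a $3\times3$ matrix whose third column is zero and whose columns each sum to zero. Extend $v$ to a $3\times3$ matrix whose third row is zero and whose rows each sum to zero.

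Let $\Gamma=[3]^2$, and define the bilinear forms

$$p_{ij}=(x_i+u_{ij})(y_j+v_{ij})\ \text{ for }(i,j)\in\Gamma,\qquad p_0=-\Big(\sum_ix_i\Big)\Big(\sum_jy_j\Big),\qquad p_*=\sum_{i,j\in[2]}u_{ij}v_{ij}.$$

Expanding gives

$$p_*=p_0+\sum_{(i,j)\in\Gamma}p_{ij}.\tag{S}$$

Let $L=11k$. Let $f$ and $g$ be integer arrays indexed by the words of length $L$ over the left and right variables, respectively. For $s\in(\Gamma\cup\{0,*\})^L$, define

$$F(s)=\sum_{a,b}f[a]\,g[b]\prod_{t=1}^L\big(\text{coefficient of }a_tb_t\text{ in }p_{s_t}\big).$$

**Many products at once.** For each $k$-subset $Q\subseteq[L]$, take a $3^{L-k}\times d$ matrix $A_Q$ and a $d\times3^{L-k}$ matrix $B_Q$. Store $A_Q$ in the entries of $f$ whose index has $u$-letters exactly at $Q$. The $x$-letters give the row, and the $u$-letters give the column. Store $B_Q$ in $g$ likewise, with the $v$-letters giving the row and the $y$-letters the column. All other entries are zero.

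Suppose that $s$ has stars exactly at $Q$ and letters $(i_t,j_t)\in\Gamma$ elsewhere. In a nonzero term of $F(s)$, the words $a$ and $b$ have matching $u$- and $v$-letters at $Q$. Each has exactly $k$ such letters, so outside $Q$ we must have $a_t=x_{i_t}$ and $b_t=y_{j_t}$. Hence $F(s)$ is the entry of $A_QB_Q$ in row $(i_t)_{t\notin Q}$ and column $(j_t)_{t\notin Q}$.

**Computing $F$.** Each form other than $p_*$ is a left linear form times a right linear form. For star-free $s$, we thus have $F(s)=\hat f(s)\hat g(s)$, where $\hat f$ is obtained by applying a fixed $10\times7$ matrix along each coordinate of $f$, and similarly for $\hat g$. Computing $\hat f$ or $\hat g$ costs $O(\sum_t10^t7^{L-t})=O(10^L)$.

Call $s$ *needed* if it has at most $k$ letters outside $\Gamma$ and all its zeros precede all its stars. The words giving the entries of the products are needed. If a needed word $s$ has a star, replace its leftmost star by each letter of $\Gamma\cup\{0\}$. This gives ten needed words with fewer stars, and by (S) their values sum to $F(s)$. So, given $\hat f$ and $\hat g$, each needed word costs $O(1)$ operations.

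Let $M_j=\binom Lj9^{L-j}$. For $1\le j\le k$, we have

$$\frac{M_{j-1}}{M_j}=\frac{9j}{L-j+1}<0.9.$$

The number of needed words is therefore $\sum_{j\le k}(j+1)M_j=O(kM_k)$.

**Tiling.** Let $c=\big\lfloor\binom Lk^{1/2}\big\rfloor$ and $S=c\,3^{L-k}$. Then $M_k/4\le S^2\le M_k\le10^L\le d^{20}$. Moreover $\binom Lk\ge11^k$, so $S\ge3^{11k}$. As $10^{11}\le3^{11}4^{10}$, this gives $10^L\le S\,d^{10}$.

Cut the left matrix into blocks of $S$ rows and the right matrix into blocks of $S$ columns. Since $S\le d^{10}\le P,P'$, padding at most doubles each dimension.

Fix distinct $k$-subsets $Q_{ij}$ for $i,j\in[c]$. To multiply two blocks, split each into $c$ equal parts. Let $A_{Q_{ij}}$ be the $i$-th part of the left block and $B_{Q_{ij}}$ the $j$-th part of the right block. Use zero matrices for the other subsets.

The array $\hat f$ depends only on the left block, and $\hat g$ only on the right block. Computing all of them costs

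$$O\big((P+P')\,10^L/S\big)=O\big((P+P')\,d^{10}\big)=O(PP').$$

Each of the $O(PP'/S^2)$ pairs of blocks then costs $O(kM_k)=O(kS^2)$, for a total of $O(PP'\log d)$.

The addresses used by these operations depend only on $k$. They can be tabulated once in time $10^LL^{O(1)}=O(d^{20})=O(PP')$. Every intermediate value is a sum of $d^{O(1)}$ signed entries or products of two entries, so it fits in $O(1)$ words. ∎

## B Removing Randomness

We replace the sketch in Lemma 4.5, using a halving technique from sparse nonnegative convolution [10].

We use fast transposed Vandermonde arithmetic [6]. For distinct elements $u_1,\dots,u_s$ of a field, the map

$$(c_i)_{i\le s}\longmapsto\Big(\sum_ic_iu_i^e\Big)_{0\le e<s}$$

and its inverse can be computed with $O(s\log^3(s+1))$ field operations.

In time $O(I\log I)$, find a prime $p$ with $2I<p\le4I$ and tabulate the inverses modulo $p$. Pad vectors to length $2^h$, where $h=\lceil\log_2I\rceil$. For $0\le j\le h$, let $y^{(j)}\in\mathbb N^{2^j}$ list the sums of $y$ over the dyadic intervals of length $2^{h-j}$. For the vectors $y_a$, these sums are at most $I<p$.

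The new sketch of $y$ consists of the $O(\Delta\log I)$ values

$$\sum_{u=1}^{2^j}y^{(j)}[u]\,u^e\bmod p\qquad(0\le j\le h,\ \ 0\le e<2\Delta).$$

It is linear modulo $p$. The sketches of all vectors $\mathbf 1_{B_i}$ take time $O((I+d\Delta)\log^4I)$. Here we add points with zero coefficients when needed, which is possible because $2\Delta\le2I<p$.

We decode $y^{(0)},y^{(1)},\dots,y^{(h)}=y$ in order. The single entry of $y^{(0)}$ is in the sketch. Suppose that $y^{(j-1)}$ has at most $\Delta$ nonzero entries. By nonnegativity, the support of $y^{(j)}$ lies in at most $2\Delta$ known positions, so we recover $y^{(j)}$ by solving a transposed Vandermonde system. We give up as soon as a support exceeds $\Delta$, which happens exactly when $y$ has more than $\Delta$ nonzero entries. Decoding takes time $O(\Delta\log^4I)$.

A round of Lemma 4.5 now costs $O((I+P\Delta)\log^4(dI))$, and row $a$ is solved no later than the first round with $\Delta\ge s_a$. The union is thus listed in time $O((t+NI\log I)\log^4(dI))$.

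In Lemma 4.6, we still have $dNI\log^2I=O(K)$, so each group costs $O(K\log^4K)$. Proposition 4.2 then holds without randomness, with

$$T(K)=O\big((K+|C|\,K^{36/37})\log^4K\big).$$

Finally, $\log^4K/K^{1/37}=O(K^{-1/38})$ and $|C|^{37}\log^4|C|=O(|C|^{38})$. The argument of Section 4.4 therefore gives the remaining claims of Theorem 4.1. ∎
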